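# Reusable Masks for Constraint-Based Causal Discovery: Tight Bounds on the Number of Imputations for Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative conditional independence (CI) test imputes the variables outside a conditioning set, or *mask*. One imputation serves every pair outside the mask, so the sampling cost of causal discovery is the number of masks. We determine this cost for fully observed DAGs with $p$ vertices and bounded degree. We assume that the tests accept when the conditional mutual information is below a fixed tolerance, and that they satisfy adjacency- and orientation-faithfulness.

If every variable has bounded mutual information with its parents, then $T$ masks recover the neighbors and v-structures of all but $O(p/T)$ vertices in expectation. No algorithm that sees only test decisions has a better worst-case rate. Thus a number of imputations independent of $p$ suffices for 99% of the vertices, with no assumption on depth or correlation decay.

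Exact CPDAG recovery takes $\Theta(p)$ masks in the worst case. It takes $O(1)$ masks if the density is strongly log-concave with bounded condition number. Without either distributional condition, it takes $\Theta(\log\log p)$ masks for skeletons of girth at least five, and $\Theta(p)$ for girth four. Under a kernel dependence margin, an imputer with small constant error on pairs of variables supplies the required tests.

## 1 Introduction

Constraint-based causal discovery reconstructs a DAG on $X=(X_1,\dots,X_p)$ from tests of

$$H_0: X_i\perp X_j\mid X_S\qquad\text{versus}\qquad H_1: X_i\not\perp X_j\mid X_S .$$

The PC algorithm [1] runs such tests over many triples $(i,j,S)$. Generative tests handle nonlinear dependence and large $S$ by conditional resampling [2, 3], but they fit a new model for each target and conditioning set. Zhao, Yang, Li and Fukumizu [4] avoid the refitting. Their test, FMCIT, trains one joint flow model and imputes $X_{S^c}$ from $X_S$ for any mask $S$. The sampler still runs for every query. At $p=50$ their guided search makes about 4,200 queries, most of them for orientation.

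Existing complexity theory counts tests. Even sparse graphs need $\Omega(p^2)$ pairwise tests, and recursive methods attain this order for bounded in-degree [5, 6]. Franquesa Monés, Zhang and Uhler [7] bound the number of tests in terms of the largest undirected clique of the CPDAG.

However, FMCIT imputes every hidden coordinate and then keeps only one. The same imputation could answer all pairs outside $S$. The relevant question is therefore how many *masks* causal discovery needs. This number also counts the models to be trained if each mask gets its own imputer.

For undirected graphs, random masks examine many neighborhoods at once. Harviainen and Parviainen [8] reconstruct a bounded-degree graph from the connected components of $O(\log p)$ induced subgraphs. This is the closest earlier result that we know, and our screening step uses the same idea. DAGs pose a different problem. Two parents are separated only if no descendant of their common child is conditioned on. Merging the separating sets of distant pairs can therefore destroy nearly all of their independences.

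We show that most of the destroyed independences still hold approximately. For most vertices, conditioning on a sparse set is close to intervening on it, and an intervention opens no collider. Multi-variable interventions are known to identify a DAG in very few experiments [9, 10]. Our results give a counterpart for observational data.

**Contributions.** The statements below concern bounded degree and tolerant, locally faithful tests (Assumptions 1–2). Lower bounds concern algorithms that see only test decisions.

*(1) The optimal trade-off.* If each variable has bounded mutual information with its parents, the minimax expected number of wrongly recovered vertices with $T\le p/8-1$ masks is $\Theta(p/T)$ (Theorems 1–2). Two rounds of queries suffice, and orientation needs no further queries.

*(2) Exact recovery.* We determine the number of masks for four classes.

| Class | Masks for the exact CPDAG | Result |
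|---|---|---|
| Bounded information with parents | $\Theta(p)$ | Theorems 1–2 |
| Strongly log-concave, bounded condition number | $O(1)$ | Theorem 3 |
| Girth at least five | $\Theta(\log\log p)$ | Theorem 4 |
| Girth at least four | $\Theta(p)$ | Theorem 4 |

*(3) Learned imputers.* Under a kernel dependence margin, small constant accuracy on pairs of variables and $O(\log(Tp))$ imputed rows per mask implement the tests (Proposition 2).

Section 2 gives the algorithms and results, and the Appendix gives the proofs. The paper is theoretical and contains no experiments.

## 2 Methods

### 2.1 Mask queries

The law $P$ of $X$ is Markov with respect to a DAG $G$ on $[p]$. Unless stated otherwise, every vertex has at most $\Delta\ge2$ neighbors, and $\Delta$ is known. A *mask query* $S\subseteq[p]$ returns *accept* or *reject* for every pair $i,j\notin S$. Mutual information $I$ is measured in nats.

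**Assumption 1 (Tolerance).** For a fixed $\lambda>0$, the pair is accepted whenever $I(X_i;X_j\mid X_S)\le\lambda$.

**Assumption 2 (Local faithfulness).** The pair is rejected in each of these cases:

- $i$ and $j$ are adjacent;
- there is a v-structure $i\to k\leftarrow j$ with $k\in S$;
- there is an unshielded non-collider $i-k-j$ with $k\notin S$.

All other answers are arbitrary and may depend on the queries made so far. Assumption 2 is adjacency- and orientation-faithfulness [11]. For the *threshold test*, which accepts exactly when $I\le\lambda$, it is a form of restricted strong faithfulness [12], imposed here for masks of all sizes. Dependence along long paths need not be detected.

**Assumption 3 (Bounded information).** $I(X_j;X_{\mathrm{pa}(j)})\le B$ for every $j$.

This holds if each variable takes at most $e^B$ values. It also holds for $X_j=f_j(X_{\mathrm{pa}(j)})+\varepsilon_j$ with Gaussian noise and $\operatorname{Var}f_j\le(e^{2B}-1)\operatorname{Var}\varepsilon_j$.

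An algorithm outputs an undirected graph with some unshielded triples marked as v-structures. A vertex is *wrong* if its neighbor set, or the set of v-structures centered at it, differs from that of $G$. Let $\mathrm{err}$ be the number of wrong vertices. If $\mathrm{err}=0$, the output determines the CPDAG [13].

The *PC rule* outputs the pairs that were never accepted. It marks an unshielded triple $i-k-j$ if $k$ lies outside the first mask that accepted $(i,j)$. By Assumption 2, this rule keeps every true edge. It also classifies correctly every unshielded triple of $G$ whose endpoints were accepted.

### 2.2 Packing many conditioning sets into one mask

For the analysis, number the vertices in a topological order. The algorithm does not know this order. Write $S_{>j}=\{s\in S:s>j\}$ and define

$$\iota_j(S)=I(X_j;X_{S_{>j}}\mid X_{<j}).$$

**Lemma 1 (Packing lemma).** *Let $S\subseteq[p]$.*

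*(a) If $i<j$, $i,j\notin S$ and $\mathrm{pa}(j)\subseteq S$, then $I(X_i;X_j\mid X_S)\le\iota_j(S)$.*

*(b) Under Assumption 3, $\sum_{j\notin S}\iota_j(S)\le B|S|$.*

The sum in (b) is the expected Kullback–Leibler divergence between conditioning on $X_S$ and intervening on it. A mask can thus disturb at most $B|S|/\lambda$ vertices, however many colliders it opens. The proof is a chain-rule argument, in the spirit of correlation rounding [14].

Our algorithm, Packed-PC, has three modules. Put $D=\Delta^2$. For a budget $T\ge64D^2$, set $r=\lfloor T/(64D^2)\rfloor$ and $L=\lfloor T/2\rfloor$.

**Screening module.** Draw $r$ independent uniform colorings of $[p]$ with $8D$ colors. For each coloring and each pair of distinct colors, query the mask consisting of all vertices of the other colors. Let $H$ be the graph of pairs never accepted.

**Packing module.** Call a vertex *light* if its degree in $H$ is at most $D$. A *window* is a pair $(v,C)$, where $v$ is light and $C$ is a set of at most $\Delta$ light $H$-neighbors of $v$. Give each window an independent uniform label in $[L]$. For each label, query the union of the sets $C$ carrying that label.

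**Orientation module.** Apply the PC rule.

At most $32D^2r+L\le T$ masks are queried. The running time is polynomial for fixed $\Delta$, and the algorithm does not use $B$ or $\lambda$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, Packed-PC satisfies*

$$\mathbb E\,\mathrm{err}\le C_\Delta\Big(1+\frac B\lambda\Big)\frac pT,\qquad C_\Delta=\Delta^{O(\Delta)}.$$

We take $C_\Delta\ge64D^2$, so that any output satisfies the bound for smaller budgets.

In our lower bounds, an algorithm may be adaptive, randomized and computationally unbounded. It sees only the decisions.

**Theorem 2 (Lower bound).** *Let $\Delta\ge4$, $B\ge13$, $\lambda\le0.1$ and $p\ge8T+8$. For every algorithm using at most $T$ masks, there is an instance satisfying Assumptions 1–3, with the threshold test, on which*

$$\mathbb E\,\mathrm{err}\ge\frac12\Big\lfloor\frac p{8T+8}\Big\rfloor .$$

*There is also such an instance on which $\mathbb P(\mathrm{err}>0)\ge1/2$.*

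By Markov's inequality, the two theorems also show that exact recovery takes $\Theta(p)$ masks in this class.

A version of the upper bound needs neither adaptivity nor bounded out-degree.

**Proposition 1 (Random masks).** *Suppose Assumptions 1–3 hold, and replace the degree bound by in-degree at most $k$. Fix $0<\rho\le1/2$. Draw $\lceil24\rho^{-k}\log p\rceil$ independent masks, each containing every vertex independently with probability $\rho$. There is a set $Z$ with $|Z|\le4B\rho p/\lambda$ such that, with probability at least $1-1/p$, the PC rule recovers exactly the adjacencies and v-structures among the vertices outside $Z$.*

### 2.3 Exact recovery

The instances in Theorem 2 transmit one bit across a long part of the graph. The next theorem excludes this through the density conditions used to analyze the sampler in [4], taken at the empty mask.

**Theorem 3 (Log-concave laws).** *Suppose Assumptions 1–2 hold and $P$ has density $e^{-V}$ on $\mathbb R^p$, where $V\in C^2$ and $\alpha I_p\preceq\nabla^2V\preceq\kappa\alpha I_p$ for some $\alpha>0$. Put*

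$$r_*=2+\Big\lceil(1+\kappa^2)\log^+\frac{\kappa(\Delta^2+1)}{2\lambda}\Big\rceil .$$

*Given $\Delta$ and $r_*$, a deterministic algorithm recovers the CPDAG with $\Delta^{O(r_*+\Delta)}$ masks, for every $p$.*

Without a condition on the distribution, short cycles decide the answer. The *girth* of $G$ is the length of a shortest cycle in its skeleton.

**Theorem 4 (Girth threshold).** *Suppose only Assumptions 1–2 hold.*

*(i) For girth at least five, a randomized algorithm always returns the CPDAG. With probability at least $1-1/p$, it uses $O(\Delta^6\log\log p+\Delta^{16})$ masks.*

*(ii) Recovering the CPDAG with probability $2/3$ requires at least $(1-o(1))\log_2\log p$ masks, even for disjoint unions of directed paths.*

*(iii) For triangle-free DAGs of degree at most four, it requires at least $\lfloor(p-1)/4\rfloor$ masks. For all DAGs of degree at most $\Delta$, $O_\Delta(p)$ masks suffice.*

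The algorithms in Theorems 3–4 run in polynomial time when their parameters are fixed.

Part (i) rests on an identification result, Lemma 5. At girth five or more, the moral graph and the marginal tests together determine the CPDAG. No separating set is needed for confounded parents. Textor et al. [15] study what marginal independences alone identify. The $\log\log p$ rate uses Beck's shattering idea [16].

The instances in part (iii) leave $\Omega(p)$ wrong vertices in expectation whenever $T\le p/8$. Hence Assumption 3 cannot be dropped from Theorem 1.

### 2.4 Tests from a learned imputer

A significance test eventually rejects every dependence that it can detect, so it is not tolerant. We threshold an estimate instead.

Let $\phi$ be the feature map of a positive definite kernel with values in $[0,1]$. Define the averaged conditional version of the Hilbert–Schmidt independence criterion [17],

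$$h_{ij}(S)=\mathbb E\,\big\|\operatorname{Cov}\big(\phi(X_i),\phi(X_j)\mid X_S\big)\big\|_{\mathrm{HS}}^2 .$$

For each of $n$ data rows, draw four independent imputations $X^1,\dots,X^4$ given its coordinates in $S$, and put

$$a_i=\tfrac12\big\langle\phi(X_i^1)-\phi(X_i^2),\ \phi(X_i^3)-\phi(X_i^4)\big\rangle .$$

Reject $(i,j)$ if the average of $a_ia_j$ over the rows exceeds $2\lambda$. Each round of queries uses fresh rows, independent of the training data.

**Proposition 2.** *Suppose $h_{ij}(S)\ge3\lambda$ in the three cases of Assumption 2. Suppose also that, for all masks and pairs, the trained imputer satisfies*

$$\mathbb E_{X_S}\,d_{\mathrm{TV}}\big(\widehat P_{X_i,X_j\mid X_S},P_{X_i,X_j\mid X_S}\big)\le\lambda/20 .$$

*If $n\ge8\lambda^{-2}\log(Tp^2/\delta)$, then with probability at least $1-\delta$ all answers to $T$ adaptively chosen masks satisfy Assumptions 1–2.*

The whole search then imputes $4nT$ rows. For fixed $T$, $\lambda$ and $\delta$, this is $O(\log p)$.

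## 3 Conclusion

For bounded-degree DAGs with tolerant, locally faithful tests and bounded information, $T$ imputations leave $\Theta(p/T)$ wrong vertices in the worst case. Under log-concavity with bounded condition number, constantly many imputations give the exact CPDAG. At girth five or more, $O(\log\log p)$ do.

These results have limits. The constants are large. Packed masks contain many variables, and we assume that the imputer is accurate on them. Theorem 1 controls local errors, and orientation rules may propagate a missed v-structure to distant edges. It remains open whether access to the magnitudes of the test statistics can beat the lower bounds.

## Appendix A Preliminaries

The *moral graph* $M$ joins two vertices if they are adjacent in $G$ or have a common child. Its degree is at most $D=\Delta^2$. We write $N_M(v)$ and $N_M[v]$ for open and closed neighborhoods. Vertices outside a mask are called *hidden*. A set of size $D$ has at most $K=(D+1)^\Delta$ subsets of size at most $\Delta$.

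We use three standard facts.

**(F1)** $S$ d-separates $i$ and $j$ if and only if it separates them in the moral graph of the smallest ancestral set containing $S\cup\{i,j\}$ [18]. In particular, separation in $M$ implies acceptance under Assumption 1.

**(F2)** Every DAG has a faithful discrete distribution [19]. Let each variable collect its values in sufficiently many independent copies of that distribution. Then every nonzero conditional mutual information exceeds $\lambda$. So the test that accepts exactly the d-separations arises from an instance satisfying Assumptions 1–2.

**(F3)** Marginals and conditionals of an $\alpha$-strongly log-concave law are $\alpha$-strongly log-concave [20]. Such a law $\pi$ satisfies the log-Sobolev and transport inequalities [21]:

$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2,\qquad W_1(\nu,\pi)^2\le\frac2\alpha\mathrm{KL}(\nu\|\pi).$$

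## Appendix B Theoretical Results

### B.1 Proof of Lemma 1

(a) Put $C=\mathrm{pa}(j)$. By the chain rule and monotonicity,

$$I(X_j;X_i\mid X_S)\le I(X_j;X_{<j},X_{S_{>j}}\mid X_C)=I(X_j;X_{<j}\mid X_C)+\iota_j(S).$$

The first term on the right vanishes by the Markov property.

(b) Let $\Phi_t=I(X_{\le t};X_{S_{>t}})$, so that $\Phi_0=\Phi_p=0$. If $t\notin S$, the chain rule gives $\Phi_t=\Phi_{t-1}+\iota_t(S)$. If $t\in S$, then

$$\Phi_{t-1}=I(X_{<t};X_t)+I(X_{<t};X_{S_{>t}}\mid X_t)\le B+\Phi_t,$$

because $I(X_{<t};X_t)=I(X_{\mathrm{pa}(t)};X_t)$. Backward induction shows that every $\Phi_t$ is finite. Summing the increments gives

$$\sum_{t\notin S}\iota_t(S)=\sum_{t\in S}(\Phi_{t-1}-\Phi_t)\le B|S|.\qquad\square$$

### B.2 Proof of Theorem 1

**Screening.** Let $i,j$ be nonadjacent in $M$, and consider one coloring. Use the colors of $i$ and $j$ alone to select a queried mask that hides both. This mask hides every other vertex independently with probability $1/(4D)$.

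Let $\pi_{ij}$ be the probability that a hidden path in $M$ joins $i$ and $j$. Such a path needs a hidden neighbor of $i$, so $\pi_{ij}\le1/4$. Counting paths by length gives

$$\sum_{j\notin N_M[i]}\pi_{ij}\le\sum_{\ell\ge2}D^\ell(4D)^{-(\ell-1)}=D/3 .$$

By (F1), the pair stays in $H$ only if such a path exists for all $r$ colorings. Therefore

$$\mathbb P\big(N_H(i)\not\subseteq N_M(i)\big)\le\sum_{j\notin N_M[i]}\pi_{ij}^r\le2D\,4^{-r}.$$

Call $j$ *clean* if $N_H(u)\subseteq N_M(u)$ for all $u\in N_M[j]$. The expected number of vertices that are not clean is at most $2D(D+1)4^{-r}p$.

**Packing.** Condition on the screening round. If $j$ is clean, all vertices of $N_H[j]$ are light. Since $H$ contains the skeleton, $(j,\mathrm{pa}(j))$ is a window. Its mask is $\mathrm{pa}(j)\cup R_j$, where $R_j$ is the union of the sets of the other windows with the same label. Each other window is included independently with probability $1/L$.

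Call a clean vertex $j$ *good* if $R_j\cap N_H[j]=\varnothing$ and $\iota_j(R_j)\le\lambda$. If $j$ is good, Lemma 1(a) and Assumption 1 show that its mask accepts every false $H$-edge $\{i,j\}$ with $i<j$.

A light vertex belongs to the sets of at most $DK$ windows. So the first condition fails with probability at most $(D+1)DK/L$.

For the second condition, let $R$ be the union of the sets in a sample that includes each window independently with probability $1/L$. Adding $\mathrm{pa}(j)$ to a set changes neither $\iota_j$ nor the membership of $j$. Lemma 1(b) therefore gives

$$\sum_{j\text{ clean}}\mathbb P\big(j\notin R_j,\ \iota_j(R_j)>\lambda\big)\le\mathbb E\,\#\{j\notin R:\iota_j(R)>\lambda\}\le\frac{B\,\mathbb E|R|}\lambda\le\frac{BK\Delta p}{\lambda L}.$$

**Counting errors.** Let $Z$ be the set of vertices that are not good, including those that are not clean. The later endpoint of every false output edge lies in $Z$. If that edge is not in $M$, both endpoints lie in $Z$.

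By the PC rule, a vertex is wrong only if a false edge is incident to it or joins two of its true neighbors. In either case the vertex is within $M$-distance one of $Z$. Hence $\mathrm{err}\le(D+1)|Z|$, and

$$\mathbb E\,\mathrm{err}\le(D+1)\,p\left[2D(D+1)4^{-r}+\frac{(D+1)DK+K\Delta B/\lambda}L\right].$$

Finally, $4^{-r}\le1/(r+1)\le64D^2/T$ and $L\ge T/3$. $\square$

### B.3 Proof of Proposition 1

For one random mask $S$, the quantity $\iota_j(S)$ is independent of $S\cap[j]$. Let $Z=\{j:\mathbb P(\iota_j(S)>\lambda)>1/2\}$. By Lemma 1(b),

$$|Z|/4\le\sum_j\mathbb P\big(j\notin S,\ \iota_j(S)>\lambda\big)\le B\rho p/\lambda .$$

Let $j\notin Z$, and let $i<j$ be a non-parent of $j$. By Lemma 1(a), each mask is forced to accept $(i,j)$ with probability at least $\rho^k(1-\rho)^2/2\ge\rho^k/8$. The pair survives all masks with probability at most $p^{-3}$. A union bound and the PC rule finish the proof. $\square$

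### B.4 Proof of Theorem 2

**The graphs.** Put $m=2T+2$. Let $\bar G$ be the undirected graph formed by a path $d_1-\dots-d_m$ and, for each $t$, vertices $a_t,b_t,c_t$ with edges

$$d_tb_t,\quad d_tc_t,\quad b_tc_t,\quad a_tb_t,\quad a_tc_t .$$

It has $4m$ vertices and degree at most four. For $u\in[m]$, define a DAG $G_u$ as follows.

- Delete the edge $b_uc_u$, and orient $a_u\to b_u\to d_u$ and $a_u\to c_u\to d_u$.
- Orient the path away from $d_u$.
- For $t\ne u$, orient the five edges according to the order $d_t,b_t,c_t,a_t$.

The only v-structure of $G_u$ is $b_u\to d_u\leftarrow c_u$. No unshielded triple of $\bar G$ uses an edge $b_tc_t$, so each of these triples is a non-collider of $G_u$. The only other unshielded triples of $G_u$ are $b_u-a_u-c_u$ and $b_u-d_u-c_u$.

**The distributions.** Each variable is a tuple of bits drawn from independent layers. In the main layer, $g$, $\xi_t$ and $e_t$ are independent fair bits, and the vertices hold

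$$d_t:\ g,\qquad b_t:\ (e_t,\xi_t),\qquad c_t:\ (e_t,\xi_t\oplus g),\qquad a_t:\ \big(e_t,\ e_t\xi_t,\ e_t(\xi_t\oplus g)\big).$$

In addition, each edge and each unshielded triple of $\bar G$ has its own fair bit, held by exactly its vertices. Call this law $\bar P$. Obtain $P_u$ by removing the bit of the edge $b_uc_u$. No vertex holds more than 18 bits, so Assumption 3 holds with $B=13$.

Every layer of $P_u$ is Markov with respect to $G_u$. The additional bits are simply copied along arrows. In the main layer, $\xi_u$ and $\xi_u\oplus g$ are independent fair bits, and $a_u$ reveals both or neither. So $b_u$ and $c_u$ are independent given $a_u$, and they determine $d_u$. For $t\ne u$, the vertex $b_t$ is fresh, while $d_t$, $c_t$ and $a_t$ are functions of their parents. Hence $P_u$ is Markov with respect to $G_u$.

**The answers.** Conditional mutual information adds over independent layers. Let $J(S)$ be its value for $(b_u,c_u)$ in the main layer.

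- If $a_u\notin S$, then $e_u$ is independent of $X_S$, so $J(S)\ge\log2$.
- If $a_u,d_u\in S$, then on the observed event $\{e_u=0\}$ the bit $g$ is known and $\xi_u$ is uniform. So $J(S)\ge\frac12\log2$.
- If $a_u,a_t\in S$ for some $t\ne u$, the same holds on $\{e_u=0,e_t=1\}$. So $J(S)\ge\frac14\log2$.

All three bounds exceed $\lambda$. The first two verify Assumption 2 for the two new triples. The additional bits verify it for all edges and all other triples.

Say that $S$ *probes* $u$ if $S\cap\{a_1,\dots,a_m\}=\{a_u\}$. The removed bit contributes to no pair except $(b_u,c_u)$. By the first and third bounds, that pair is still rejected unless $S$ probes $u$. Therefore $P_u$ and $\bar P$ give identical answers to every mask that does not probe $u$.

**The error.** Take $\lfloor p/(4m)\rfloor$ independent components, each with its own independent uniform $u$. Leave the remaining vertices isolated.

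Fix one component, and condition on the algorithm's coins and on the indices of the other components. Run the algorithm with this component replaced by $\bar P$. This run probes at most $T$ indices. For every other $u$, the run on $P_u$ is identical, and its output is correct on the component for at most one $u$.

So the component contains a wrong vertex with probability at least $(m-T-1)/m=1/2$. Both claims follow by averaging over the instances, the first after summing over components. $\square$

### B.5 Proof of Theorem 3

**Lemma 2 (Moral graph from a sparse supergraph).** *Suppose Assumptions 1–2 hold. Given a graph $H$ of degree at most $d\ge1$ that contains the skeleton, one round of at most $(d+1)^8$ masks determines $M$ and accepts every pair outside $M$.*

*Proof.* Color greedily with $(d+1)^4$ colors so that vertices within $H$-distance four get different colors. Vertices within $M$-distance two then have different colors. For each pair of colors, query the mask that hides exactly those two classes. Every pair of vertices is hidden by some such mask.

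A hidden vertex has at most one hidden $M$-neighbor. By (F1), every hidden pair outside $M$ is accepted. A hidden pair in $M$ is either adjacent in $G$ or has a common child. That child has a third color and so lies in the mask. In both cases the pair is rejected by Assumption 2. $\square$

The next lemma is an entropy contraction argument, close in spirit to [22].

**Lemma 3 (Information decay).** *Under the conditions of Theorem 3, fix $j$ and put $W=N_M[j]$. Let $F_t$ be the set of vertices at $M$-distance at least $t$ from $j$. For $t\ge2$,*

$$\mathcal I_t:=I(X_W;X_{F_t})\le\frac{\kappa(D+1)}2\Big(\frac{\kappa^2}{1+\kappa^2}\Big)^{t-2}.$$

*In particular, $\mathcal I_{r_*}\le\lambda$.*

*Proof.* The score of the marginal on a set $A$ is $-\mathbb E[\nabla_AV\mid X_A]$. Differentiation under the integral and integration by parts are justified because $P$ has Gaussian tails and $\nabla V$ grows at most linearly.

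We have $F_2=W^c$. The log-Sobolev inequality for the law of $X_W$ gives

$$\mathcal I_2\le\frac1{2\alpha}\mathbb E\big\|\nabla_WV-\mathbb E[\nabla_WV\mid X_W]\big\|^2\le\frac{\mathbb E\|\nabla_WV\|^2}{2\alpha}=\frac{\mathbb E\operatorname{tr}\nabla_W^2V}{2\alpha}\le\frac{\kappa|W|}2 .$$

Now let $t\ge2$, $F=F_{t+1}$ and $\Lambda=F_t\setminus F$. The set $\Lambda$ separates $F$ from all other vertices in $M$. Hence $\nabla_FV$ depends only on $(x_\Lambda,x_F)$, and it is $\kappa\alpha$-Lipschitz in $x_\Lambda$. Applying both inequalities in (F3),

$$\begin{aligned}\mathcal I_{t+1}&\le\frac1{2\alpha}\mathbb E\big\|\mathbb E[\nabla_FV\mid X_W,X_F]-\mathbb E[\nabla_FV\mid X_F]\big\|^2\\&\le\frac{\kappa^2\alpha}2\,\mathbb E\,W_1\big(P_{X_\Lambda\mid X_W,X_F},P_{X_\Lambda\mid X_F}\big)^2\\&\le\kappa^2I(X_W;X_\Lambda\mid X_F)=\kappa^2(\mathcal I_t-\mathcal I_{t+1}).\end{aligned}$$

Rearranging and iterating proves the lemma. $\square$

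*Proof of Theorem 3.* First query the empty mask. By Lemma 3, all pairs at $M$-distance at least $r_*$ are accepted. The rejected pairs thus form a supergraph of the skeleton with degree at most $D^{r_*}$. Apply Lemma 2 to obtain $M$.

Next, use at most $D^{r_*+1}$ colors so that vertices within $M$-distance $r_*$ get different colors. For each $v$, list the subsets of $N_M(v)$ of size at most $\Delta$ as $C_{v,1},\dots,C_{v,K}$, repeating some if necessary. For each color and each $k\le K$, query the union of the sets $C_{v,k}$ over the vertices $v$ of that color.

Let $i<j$ be adjacent in $M$ but not in $G$, and put $C=\mathrm{pa}(j)$. Some queried mask has the form $C\cup R$ with $R\subseteq F_{r_*}$. It hides $i$ and $j$. Since $X_i\perp X_j\mid X_C$,

$$I(X_i;X_j\mid X_C,X_R)\le I(X_j;X_i,X_R\mid X_C)=I(X_j;X_R\mid X_C,X_i)\le\mathcal I_{r_*}\le\lambda .$$

So every nonadjacent pair is accepted, and the PC rule makes no error. The number of masks is at most $1+(D^{r_*}+1)^8+KD^{r_*+1}$. $\square$

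### B.6 Proof of Theorem 4

**Lemma 4 (Moral graph from few masks).** *Under Assumptions 1–2, a randomized algorithm always finds $M$ and accepts every pair outside $M$. It always uses $O_\Delta(\log p)$ masks. With probability at least $1-1/p$, it uses $O(D^3\log\log p+D^8)$ masks.*

*Proof.* Run the screening module with one coloring. Let $H_0$ be the surviving graph, and let $d\ge1$ bound its degree.

At most $(eD)^s$ connected $s$-vertex sets of $M$ contain a given vertex. A given mask hides each such set with probability $(4D)^{-s}$. So the probability that some hidden component has at least $s$ vertices is at most $32D^2p\,(e/4)^s$. This is at most $1/p$ for some $s=O(\log(pD))$.

Every vertex is hidden by fewer than $8D$ masks, and its $H_0$-neighbors lie in its hidden components. With probability at least $1-1/p$, we may therefore take $d\le8Ds$. In every case we may take $d\le p$.

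Recolor with $q=(d+1)^4$ colors so that vertices within $H_0$-distance four differ. Choose a family $\mathcal A$ of sets of colors with the following cover-free property. For any colors $a,b$ and any set of at most $D$ other colors, some member of $\mathcal A$ contains $a,b$ and avoids that set.

Consider a random set containing each color independently with probability $1/(D+1)$. It meets a given requirement with probability at least $1/(e(D+1)^2)$, and there are at most $(q+1)^{D+2}$ requirements. So there is such a family with $|\mathcal A|=O(D^3\log q)$. The method of conditional expectations constructs it in time $q^{O(D)}$.

For each member of $\mathcal A$, query the mask that hides exactly its colors. Let $\{i,j\}$ be in $H_0$ but not in $M$. The vertices of $N_M(i)$ are within $H_0$-distance three of both $i$ and $j$, so their colors differ from those of $i$ and $j$. Some mask therefore hides $i,j$ and contains $N_M(i)$, and it accepts the pair.

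The surviving graph now lies between the skeleton and $M$. Apply Lemma 2 with degree $D$. $\square$

**Lemma 5 (Identification).** *Suppose Assumptions 1–2 hold and $G$ has girth at least five. Then $M$ and the answer to the empty mask determine the CPDAG in polynomial time.*

*Proof.* A *family* is a set $\{v\}\cup\mathrm{pa}(v)$ with $\mathrm{pa}(v)\ne\varnothing$, and $v$ is its *child*.

*Step 1: finding the families.* Two families share at most one vertex, since sharing two would create a cycle of length at most four. So $M$ is the edge-disjoint union of the cliques on the families.

Let $x$ be a non-isolated vertex whose $M$-neighborhood is a clique. If $M$ has an edge, such a vertex exists: take the last vertex that has a parent. We claim that $x$ lies in only one family.

Otherwise, choose a $G$-neighbor of $x$ in each of two families, say $y$ and $z$. They are distinct, and they are not both parents of $x$. They are adjacent in $M$, so they are adjacent in $G$ or have a common child other than $x$. This gives a cycle of length three or four, a contradiction.

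Hence $N_M[x]$ is a family. Deleting its edges from $M$ leaves the moral graph of $G$ with the arrows into that family's child removed. Repeating this step finds all families as sets.

*Step 2: finding the children.* Call a family *large* if it has at least three vertices. The families of size two are edges of $G$, and each vertex is the head of at most one of them. They therefore partition $[p]$ into trees, possibly singletons, each directed away from a root. A root is a source of $G$ or the child of a large family. The child of a large family is always a root.

Call a large family *resolved* once its child is known. For each resolved family, draw an arrow from the tree of each parent to the tree of the child. In an unresolved large family $F$, *exclude* a vertex $x$ if one of the following holds:

1. The tree of $x$ contains the child of a resolved family.
2. The empty mask accepts $(x,y)$ for some $y\in F\setminus\{x\}$.
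3. For some $y\in F\setminus\{x\}$, the tree of $y$ equals the tree of $x$ or is reachable from it.

The true child $c$ is never excluded. Rule 1 does not apply because $c$ is the root of its tree and the child of only one family. Rule 2 does not apply by Assumption 2. Rule 3 would make a parent of $c$ a descendant of $c$.

Now take the unresolved large family whose child $c$ is earliest. Let $x$ be any parent of $c$, and let $y$ be another. If the root of the tree of $x$ is not a source, it is the child of an earlier large family, and Rule 1 applies.

Otherwise, all ancestors of $x$ lie in its tree, where each vertex counts as its own ancestor. If $x$ and $y$ have no common ancestor, they are independent and Rule 2 applies. If they have one, a directed path leads from the tree of $x$ to $y$. Every large family entered by this path has a child earlier than $c$, so Rule 3 applies.

Thus some family always has exactly one vertex left, and that vertex is its child. Iterating resolves all large families. This gives the skeleton. Since there are no triangles, the v-structures are exactly the pairs of parents in large families. $\square$

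**Proof of (i).** Combine Lemmas 4 and 5. $\square$

In both lower bounds we use the d-separation test from (F2) and fix the algorithm's coins.

**Proof of (ii).** Let the budget be $T$, put $s=2^{T+2}$, and suppose $s\cdot s!\le p$. Take $\lfloor p/s\rfloor$ fixed blocks of $s$ vertices. Each block forms a directed path in an independent, uniformly random order. A hidden pair in a block is rejected exactly when no masked vertex lies between them.

For each block we maintain a set $U_t$ of $s/2^t$ vertices and a set $\mathcal O_t$ of orders. The orders in $\mathcal O_t$ begin with a fixed sequence and end with an arbitrary arrangement of $U_t$. Initially $U_0$ is the whole block.

Given the $t$-th mask, choose a half $U_t$ of $U_{t-1}$ that is entirely masked or entirely hidden. Append the other half to the fixed sequence, in a fixed order. All orders in $\mathcal O_t$ give the same answer to this mask.

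A block is *alive* if its order lies in $\mathcal O_t$. After each query, reveal which blocks are alive and reveal the orders of all other blocks. This information determines the answers. Given it, the orders of the alive blocks are independent and uniform on their sets $\mathcal O_t$.

At step $t$, each alive block therefore survives independently with probability $|U_t|!/|U_{t-1}|!$. The final number of alive blocks is binomial, with $\lfloor p/s\rfloor\ge s!$ trials and success probability $24/s!$. It is zero with probability at most $e^{-24}$.

An alive block ends with 24 equally likely orders, and at most two of them have the same skeleton. So the algorithm succeeds with probability at most $e^{-24}+1/12<2/3$. Success thus requires $s\cdot s!>p$, which gives $T\ge(1-o(1))\log_2\log p$. $\square$

**Proof of (iii).** For the upper bound, find $M$ by Lemma 4. Then query every subset of every $N_M(v)$ of size at most $\Delta$. These are at most $Kp$ masks, and they include all parent sets. The PC rule therefore makes no error.

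For the lower bound, put $m=\lfloor(p-1)/4\rfloor$. For $t\in[m]$, use the arrows

$$w_t\to x_t\to c_t\to z_t\to w_{t+1},\qquad w_t\to z_t,\qquad x_t\to w_{t+1}.$$

Let an independent fair bit $\sigma_t$ decide whether the labels $x_t$ and $z_t$ are exchanged. The skeleton is bipartite and has degree at most four. The v-structure with endpoints $w_t,c_t$ determines $\sigma_t$.

The DAG has a Hamiltonian directed path, so its ancestral sets are prefixes. Write $Q_t=\{x_t,c_t,z_t\}$. In a prefix containing $w_{t+1}$, moralization adds the edges $w_tc_t$ and $x_tz_t$. The resulting graph does not depend on $\sigma_t$. By (F1), the answer for $(i,j,S)$ can thus depend on $\sigma_t$ only if the last vertex of $S\cup\{i,j\}$ lies in $Q_t$.

Suppose this happens while $S\cap Q_t=\varnothing$. In the relevant moral graph, the vertices of $Q_t$ that are present are hidden and connected. They attach to the rest exactly at $w_t$. So the answer again does not depend on $\sigma_t$.

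Hence the answer to a mask $S$ depends on $\sigma_t$ only if the last vertex of $S$ lies in $Q_t$. That index is determined by $S$ alone. Each query can therefore be answered by reading at most one bit.

After $T$ queries, at least $m-T$ bits are unread and still uniform. If $T<m$, the success probability is at most $1/2$. Each unread bit makes a vertex of $Q_t$ wrong with probability at least $1/2$, so $\mathbb E\,\mathrm{err}\ge(m-T)/2$. $\square$

### B.7 Proof of Proposition 2

For a law $\nu$ of a pair, let $\nu'$ be the product of its marginals. The squared Hilbert–Schmidt norm of the covariance equals the squared distance between the mean embeddings of $\nu$ and $\nu'$ under the product kernel. That kernel takes values in $[0,1]$. Splitting $\nu-\nu'$ into its positive and negative parts bounds the squared distance by $2d_{\mathrm{TV}}(\nu,\nu')^2$. Pinsker's inequality then gives

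$$h_{ij}(S)\le I(X_i;X_j\mid X_S).$$

We have $|a_ia_j|\le1$. Under exact imputation, the conditional mean of

$$\big(\phi(X_i^1)-\phi(X_i^2)\big)\otimes\big(\phi(X_j^1)-\phi(X_j^2)\big)$$

is twice the conditional covariance. So $\mathbb E[a_ia_j]=h_{ij}(S)$. Replacing the four exact draws by learned draws changes this mean by at most $2\cdot4\cdot\lambda/20=0.4\lambda$.

Condition on the earlier rounds. By Hoeffding's inequality, the row average differs from its mean by more than $\lambda/2$ with probability at most $2e^{-n\lambda^2/8}$. Take a union bound over at most $Tp^2/2$ tests. With probability at least $1-\delta$, every average is within $0.9\lambda$ of $h_{ij}(S)$.

On this event, the average is at most $1.9\lambda$ whenever $I(X_i;X_j\mid X_S)\le\lambda$. It is at least $2.1\lambda$ in the cases of Assumption 2. $\square$
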